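# The Exact Statistical Cost of Global Smoothness on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A global Lipschitz constraint guarantees smoothness, but it leaves a learner room to fit noise wherever the constraint is slack. This work computes that effect to leading order on compact manifolds of every dimension $d\ge2$. The local complexity of the Lipschitz class converges to an integral of a concave function of the gradient. This yields the exact bias and constraint violation of the empirical smoothest-function problem. It also shows that Lipschitz-constrained least squares is asymptotically a deterministic manifold regularization problem, and that it misses the minimax rate for every $d\ge2$. On surfaces the limit is explicit and solves a Monge–Ampère equation. As a consequence, the expected length of the optimal matching between two samples of $N$ uniform points in the square is $(c+o(1))\sqrt{N\log N}$, with an explicit $c\approx0.340$.

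## 1 Introduction

Predictors used in physical systems are often required to vary slowly at every input they can encounter. Cerviño et al. (2023) formalize this by seeking the smallest manifold Lipschitz constant among functions that meet a loss target. They bound the effect of sampling in terms of assumed uniform convergence rates, and they relate the problem to manifold regularization through duality.

Two questions remain. How far is the empirical problem from the statistical one? And what function does the constraint actually select? We answer both when the hypothesis class contains all Lipschitz functions and the constraint is enforced everywhere.

The answers come from one mechanism. Where the slope of a function is below the permitted value, small oscillations can be added to correlate it with the noise. The available gain decreases with the slope and vanishes when the constraint is active. Sampling therefore turns a bound on the *largest* gradient into a penalty on an *average* of the gradient.

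Surfaces are the hardest case, because all length scales contribute equally. Even at zero slope, computing the gain amounts to finding the constant in the matching theorem of Ajtai, Komlós and Tusnády (1984). The existence of that constant is posed as a problem by Talagrand (2014, Chapter 4). We treat the logarithm of the scale as time and solve a control problem for the gradient, together with its dual.

Our contributions are:

- **(C1)** We determine the limiting local complexity of Lipschitz functions on a manifold, explicitly when $d=2$. This gives the planar matching constant (Section 3.1).
- **(C2)** We find the leading-order error of the learned Lipschitz constant and the leading-order violation of the loss target (Section 3.2).
- **(C3)** We identify the constrained estimator with a manifold regularization problem and deduce that it is not minimax optimal (Section 3.3).

### Related Work

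Complexity bounds for Lipschitz classes appear in von Luxburg and Bousquet (2004), and consistency of Lipschitz regularization in Oberman and Calder (2018). Lange et al. (2026) study proper learning algorithms for these classes. Manifold regularization is due to Belkin et al. (2006); see Green et al. (2021) for minimax rates of graph Laplacian methods. Suboptimality of least squares was shown for specially constructed classes by Birgé and Massart (1993), and for convex regression by Kur et al. (2024). Kur et al. (2023) showed that it must come from bias. We identify this bias for the Lipschitz class.

For planar matching with *squared* distance, the constant was predicted by Caracciolo et al. (2014) and proved by Ambrosio et al. (2019), using a linear Poisson equation. Ambrosio et al. (2024) reduce other powers above one to a nonlinear equation. We know of no earlier proof that the limit exists for the distance itself. Otto et al. (2025) prove homogenization across logarithmically many scales in a related one-dimensional model. For $d\ge3$, matching limits follow from subadditivity (Dobrić and Yukich, 1995; Barthe and Bordenave, 2013).

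We borrow three ideas. Stopped multiscale test functions go back to Ajtai et al. Cell problems with a prescribed slope are standard in stochastic homogenization (Dal Maso and Modica, 1986). Checking a control against a Bellman equation is the classical verification argument.

## 2 Constraining Lipschitz Constants from Noisy Samples

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$. Write $\mathcal F$ for the real functions that are 1-Lipschitz in the geodesic distance, which we take as given.

**Assumption 1.** The inputs $x_n$ are i.i.d. with a smooth positive density $p$. The real variables $\xi_n$ are i.i.d. and independent of the inputs, with $\sigma^2=\mathbb E\xi^2>0$ and $\mathbb E\xi^4<\infty$.

**Assumption 2.** $\mathbb E\xi=0$, and $y_n=f_0(x_n)+\xi_n$ for a Lipschitz function $f_0$.

Assumption 1 holds throughout. Assumption 2 is used only for regression. We write $\|\cdot\|$ for the norm of $L^2(p\,dV)$ and $\|\cdot\|_s$ for that of $L^s(dV)$.

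Let $R(f)=\mathbb E(f(x)-y)^2$, and let $R_N$ be its empirical version. The statistical and empirical problems are
$$L^*=\min\{\operatorname{Lip}f:\ R(f)\le\epsilon\},\qquad \hat L=\min\{\operatorname{Lip}f:\ R_N(f)\le\epsilon\}.\tag{1}$$
Their difference is governed by the following process and rate:
$$Z_N(f)=\frac1N\sum_{n=1}^N\xi_nf(x_n)-\mathbb E\xi\int fp\,dV,\qquad r_N=\begin{cases}\sqrt{\log N/N},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}$$

**Definition 1 (Cell problem).** Let $(u_i)$ be a Poisson process of intensity $n\ge2$ on $[0,1]^d$, and let $\nu_n=\sum_i\xi_i\delta_{u_i}-n\,\mathbb E\xi\,du$. For $|q|<1$, a Lipschitz function $\varphi$ is *$q$-admissible* if it vanishes on the boundary of the cube and $|q+\nabla\varphi|\le1$ a.e. Set
$$D_n(q)=\frac1{nr_n}\sup\{\nu_n(\varphi):\ \varphi\text{ is $q$-admissible}\}.$$

**Definition 2 (Planar profile).** Let $w$ solve
$$w(0)=1,\qquad w'(r)=-\Big(2\int_0^r t\,w(t)^{-2}dt\Big)^{1/2},\tag{2}$$
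and let $\rho$ be its first zero. On the unit disc, set $\Gamma(q)=w(\rho|q|)/\rho$.

Lemma 1 in Appendix A shows that $\Gamma$ is well defined and concave, and that
$$\Gamma^2\det D^2\Gamma=1\ \text{ for }|q|<1,\qquad \Gamma=0\ \text{ for }|q|=1.\tag{3}$$

## 3 Exact Asymptotics under Global Lipschitz Constraints

### 3.1 The complexity of globally smooth functions

**Proposition 1.** *There is a continuous, concave, nonincreasing function $G$ on $[0,1]$, depending only on $d$ and the law of $\xi$, such that $D_n(q)\to G(|q|)$ in $L^1$ for every $|q|<1$. It satisfies $G(0)>0$ and $0\le G(t)\le C(1-t)^{1/(2d)}$. When $d=2$,*
$$G(|q|)=\frac{\sigma}{\sqrt{4\pi}}\,\Gamma(q).$$

For $f\in\mathcal F$ define
$$\mathcal G(f)=\int_{\mathcal M}G(|\nabla f|)\,p^{1-1/d}\,dV.$$
This functional is concave and continuous in $H^1$. It is therefore upper semicontinuous on $\mathcal F$ under uniform convergence.

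**Theorem 1 (Local complexity).** *For $g\in\mathcal F$ and $t>0$, let $\mathcal B=\{f\in\mathcal F:\|f-g\|_\infty\le t\}$. Then*
$$\frac1{r_N}\sup_{f\in\mathcal B}Z_N(f)\longrightarrow\max_{f\in\mathcal B}\mathcal G(f)\quad\text{in }L^1.$$

As $t\downarrow0$, the limit tends to $\mathcal G(g)$. Thus $\mathcal G(g)$ measures the capacity to fit noise near $g$. Taking $\xi$ to be a random sign gives the Rademacher complexity, and $\xi\equiv1$ gives the Wasserstein distance.

**Corollary 1 (Planar matching).** *Let $d=2$, and let $(x_n')$ be an independent copy of the sample. Then*
$$\mathbb E\,W_1\Big(\frac1N\sum_n\delta_{x_n},\,p\,dV\Big)\sim\frac{\int\sqrt p\,dV}{\rho\sqrt{4\pi}}\sqrt{\frac{\log N}N},$$
$$\mathbb E\min_{\pi\in S_N}\sum_n d_{\mathcal M}(x_n,x'_{\pi(n)})\sim\frac{\int\sqrt p\,dV}{\rho\sqrt{2\pi}}\sqrt{N\log N}.$$
*Both formulas also hold for uniform points in $[0,1]^2$.*

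### 3.2 Bias of the empirical problem

The squared loss suppresses oscillations at long scales. On surfaces this removes half of the logarithmic range of scales, so the relevant rate becomes
$$\gamma_N=\sqrt{\frac{\log N}{2N}}\quad(d=2),\qquad \gamma_N=N^{-1/d}\quad(d\ge3).$$

Suppose $\sigma^2<\epsilon<\operatorname{Var}y$. Then $L^*>0$. Every solution of the statistical problem has loss exactly $\epsilon$, since otherwise it could be scaled down. By strict convexity the solution $f^*$ is unique, and $f^*\ne f_0$. Put
$$B=L^*\,\mathcal G(f^*/L^*),\qquad W=\sup_{f\in\mathcal F}\int(f_0-f^*)fp\,dV.$$

**Theorem 2 (Bias and feasibility).** *Under Assumptions 1–2, $0<W<\infty$, and every solution $\hat f$ of the empirical problem in (1) satisfies*
$$\frac{L^*-\hat L}{\gamma_N}\to\frac BW,\qquad \frac{R(\hat f)-\epsilon}{\gamma_N}\to2B,\qquad\frac{\|\hat f-f^*\|^2}{\gamma_N}\to0$$
*in probability.*

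The constant $B$ is positive exactly when $|\nabla f^*|<L^*$ on a set of positive volume. In that case, with probability tending to one, the empirical problem understates the required Lipschitz constant and its solution misses the loss target. Propositions 1 and 2 of Cerviño et al. bound the analogous errors for parametric classes. Theorem 2 gives their signs and leading constants for the full class.

### 3.3 From Lipschitz constraints to manifold regularization

We now fix the Lipschitz constant, normalized to one, and minimize the loss. Let $\hat f_N$ be any minimizer of $R_N$ over $\mathcal F$. We compare it with the deterministic function
$$f_N^{\rm reg}=\operatorname*{argmin}_{f\in\mathcal F}\ R(f)+2\gamma_N\int_{\mathcal M}\big[G(0)-G(|\nabla f|)\big]\,p^{1-1/d}\,dV.\tag{4}$$

**Theorem 3 (Implicit regularization).** *Under Assumptions 1–2, for every $\delta>0$,*
$$\sup_{f_0\in\mathcal F}\mathbb P\big(\|\hat f_N-f_N^{\rm reg}\|^2>\delta\gamma_N\big)\to0.$$
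*Moreover, there are $c,C>0$ such that, for large $N$,*
$$c\gamma_N\le\sup_{f_0\in\mathcal F}\|f_N^{\rm reg}-f_0\|^2\le C\gamma_N.$$

The worst-case squared error of $\hat f_N$ is therefore of order $\gamma_N$, and (4) accounts for all of it to leading order. In contrast, averaging the labels on cells of diameter $N^{-1/(d+2)}$ and projecting onto $\mathcal F$ gives the usual rate $N^{-2/(d+2)}$. Constrained least squares loses a factor $\sqrt{\log N}$ on surfaces and a power of $N$ for $d\ge3$.

**Remark 1 (Laplacian regularization).** Since $\Gamma(q)=1/\rho-\rho|q|^2/2+O(|q|^4)$, on a surface the penalty in (4) reduces at small slopes to
$$\frac{\gamma_N\sigma\rho}{\sqrt{4\pi}}\int|\nabla f|^2\sqrt p\,dV.$$
This weighted Laplacian penalty differs from the one produced by duality. The Lagrange multiplier is supported where the constraint is active, whereas this penalty also acts where it is slack.

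## 4 Numerical Value of the Planar Constant

The solution of (2) begins $w(r)=1-r^2/2-r^4/16-11r^6/576-\cdots$. Numerical integration gives $\rho\approx1.173$, so $1/(\rho\sqrt{2\pi})\approx0.340$. This agrees with the value of about $0.34$ estimated from simulations by Houdayer et al. (1998). No proof below uses these decimals.

## 5 Conclusion

A single functional of the gradient determines the complexity of the Lipschitz class, the bias of the learned Lipschitz constant, and the worst-case error of the learned function. On surfaces it is explicit and depends on the noise only through its second moment. For $d\ge3$ we have proved that it exists but have no formula for it. Restricted parametrizations and estimated geodesic distances introduce further errors, which are not treated here.

## References

- M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields*, 2019.
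- L. Ambrosio, F. Vitillaro, D. Trevisan. Sharp PDE estimates for random two-dimensional bipartite matching with power cost function. Preprint, 2024.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.
- M. Belkin, P. Niyogi, V. Sindhwani. Manifold regularization. *JMLR*, 2006.
- L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields*, 1993.
- S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E*, 2014.
- J. Cerviño, L. Chamon, B. Haeffele, R. Vidal, A. Ribeiro. Learning globally smooth functions on manifolds. *ICML*, 2023. arXiv:2210.00301.
- G. Dal Maso, L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.*, 1986.
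- V. Dobrić, J. Yukich. Asymptotics for transportation cost in high dimensions. *J. Theoret. Probab.*, 1995.
- A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394, 2021.
- P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
- J. Houdayer, J. Boutet de Monvel, O. Martin. Comparing mean field and Euclidean matching problems. *Eur. Phys. J. B*, 1998.
- G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 2024.
- G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
- U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.
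- S. Müller. A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.*, 1999.
- A. Oberman, J. Calder. Lipschitz regularized deep neural networks converge and generalize. Preprint, 2018.
- F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. Preprint, 2025.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** *The function $\Gamma$ is well defined and satisfies (3). In the open disc it is smooth with negative definite Hessian, and $\nabla\Gamma$ is a diffeomorphism onto $\mathbb R^2$.*

*Proof.* With $w(r)=H(r^2)$, equation (2) reads
$$H(0)=1,\qquad H'(s)=-\tfrac12\Big(\int_0^1H(ts)^{-2}dt\Big)^{1/2}.$$
Picard iteration gives a unique solution, smooth by bootstrapping, which continues while $H$ stays away from zero. Since $H'\le-1/2$, it reaches zero in finite time. Differentiating $(w')^2$ gives $w^2w'w''=r$. This proves (3) and $w''<0$, and the Hessian of $w(|\cdot|)$ at the origin is $-I$. If $w'$ were bounded, then $w(r)\le C(\rho-r)$ and the integral in (2) would diverge. Hence $w'\to-\infty$ at $\rho$. ∎

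For $0<h\le1$ with $Nh^d\ge2$, put $\omega=h\,r_{Nh^d}$. Thus $\omega=N^{-1/d}$ for $d\ge3$, and $\omega=\sqrt{\log(Nh^2)/N}$ for $d=2$.

**Lemma 2.** *There is a random variable $T$ with $\mathbb ET^2\le C$ such that, for all Lipschitz $\varphi$,*
$$|Z_N(\varphi)|\le T\omega\big(\|\nabla\varphi\|_{2d}+h^{-1}\|\varphi\|_2\big).$$
*The same holds with a Poisson number of samples, and for $\nu_N/N$ on the unit cube.*

*Proof.* Partition the space into $\asymp N$ sets $E$ of volume $\asymp1/N$ and diameter $O(N^{-1/d})$. Let $\Pi$ average over these sets. Morrey's inequality on surrounding balls of bounded overlap, followed by Hölder's inequality, gives
$$\sum_E(\operatorname{osc}_E\varphi)^2\le CN^{1-2/d}\|\nabla\varphi\|_{2d}^2.$$
The total variations satisfy $\mathbb E\sum_E|Z_N|(E)^2\le C/N$. Cauchy–Schwarz now bounds $Z_N(\varphi-\Pi\varphi)$ as required.

Let $(\lambda_k,e_k)$ be the Laplace eigenpairs, with Neumann conditions on the cube. We have $\mathbb EZ_N(v)^2\le C\|v\|_2^2/N$. Also $\|\Pi e_k\|_2\le1$ and $\sum_k\|\Pi e_k\|_2^2=\operatorname{rank}\Pi\le CN$. By Weyl's law,
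$$\mathbb E\sup_\varphi\frac{Z_N(\Pi\varphi)^2}{\|\nabla\varphi\|_2^2+h^{-2}\|\varphi\|_2^2}\le\frac CN\sum_k\frac{\|\Pi e_k\|_2^2}{\lambda_k+h^{-2}}\le\frac CN\sum_{k\le CN}\frac1{\lambda_k+h^{-2}}\le C\omega^2.\tag{5}$$
This bounds the remaining term. ∎

We use the following case of the theorem of Müller (1999). If $f_k\in W^{1,1}_{\rm loc}(\mathbb R^2)$ and $\int(|\nabla f_k|-1)_+\to0$, then there are $(1+o(1))$-Lipschitz functions $v_k$ with $|\{v_k\ne f_k\}|\to0$.

**Lemma 3.** *Fix $|q|<1$ and $\eta>0$. For every $\varphi\in H_0^1((0,1)^2)$ there is a $q$-admissible $\tilde\varphi$ with*
$$\|\nabla(\varphi-\tilde\varphi)\|_2^2\le\eta+C_{q,\eta}\int(|q+\nabla\varphi|-1)_+^2.$$

*Proof.* When the integral is bounded away from zero, $\tilde\varphi=0$ works. So it suffices to show that if the integrals tend to zero along a sequence $\varphi_k$, then so does its $H_0^1$ distance to the admissible set.

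Extend $\varphi_k$ by zero, apply Müller's theorem to $q\cdot u+\varphi_k$, and put $\psi_k=v_k-q\cdot u$. The difference $\nabla(\psi_k-\varphi_k)$ vanishes outside a set of measure $o(1)$ and is bounded by $3+(|q+\nabla\varphi_k|-1)_+$. It therefore tends to zero in $L^2$.

The $\psi_k$ are uniformly Lipschitz and vanish outside the square except on a set of measure $o(1)$. Hence they tend to zero uniformly on its boundary. Multiply them by cutoffs whose boundary layers shrink sufficiently slowly. The products vanish on the boundary, differ from $\psi_k$ by $o(1)$ in $H^1$, and satisfy the gradient constraint with $1+o(1)$ in place of $1$. Since $|q|<1$, a further factor $1-o(1)$ makes them admissible. ∎

## Appendix B. Proof of Proposition 1

The function $D_n$ is concave and nonnegative. An admissible $\varphi$ has $|\nabla\varphi|\le2$. Since $\int\nabla\varphi=0$, it also has $\|\nabla\varphi\|_2^2\le1-|q|^2$. Lemma 2 with $h=1$ and Poincaré's inequality give
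$$\mathbb ED_n(q)\le C(1-|q|)^{1/(2d)}.$$
Adding a point with mark $\xi$ changes $nr_nD_n(q)$ by at most $C|\xi|$. The Poincaré inequality for Poisson processes gives $\operatorname{Var}D_n(q)\le C/(nr_n^2)\to0$. It remains to find the limit of the means.

### B.1 Dimensions $d\ge3$

After rescaling, $D_n(q)$ is the supremum per unit volume for a process of unit intensity on a cube of volume $n$. Admissible functions on disjoint subcubes can be added. Packing a large cube with rotated cubes of a fixed volume $m$ gives
$$\liminf_n\mathbb ED_n(q)\ge\mathbb ED_m(Oq)$$
for every $m$ and every orthogonal matrix $O$. Hence the limit exists, equals the supremum over $m$, and is radial. It is positive at zero. Being concave and radial, it is nonincreasing in $|q|$.

### B.2 Dimension two

**Step 1: decomposition by scale.** Fix an integer $K\ge2$ and set
$$\Lambda=\frac{\log K}{2\pi},\qquad J=\Big\lfloor\frac{\log n}{2\log K}\Big\rfloor,\qquad\hat\nu=\frac{\nu_n}{\sigma\sqrt{nJ\Lambda}}.$$
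Since $J\Lambda\sim\log n/(4\pi)$, we must show that $\mathbb E\sup_\varphi\hat\nu(\varphi)\to\Gamma(q)$. In this subsection, $o(1)$ refers to letting $n\to\infty$ and then $K\to\infty$. Constants depend on $K$ only where indicated.

Squares of generation $j$ have side $K^{-j}$. Let $\hat\nu_j$ be the density obtained by averaging $\hat\nu$ over them. Since $K^{-J}\le K/\sqrt n$,
$$\mathbb E\sup_{\|\varphi\|_\infty,\ \|\nabla\varphi\|_\infty\le2}\big(|(\hat\nu-\hat\nu_J)(\varphi)|+|\hat\nu_0(\varphi)|\big)\le C_KJ^{-1/2}.\tag{6}$$

Let $\mathfrak F_j$ record the number of points, their marks, and the square of generation $j$ containing each point. Given $\mathfrak F_j$, the points are independent and uniform in their squares. Thus $\hat\nu_j$ is a martingale.

Take a square $Q$ of generation $j<J$ and side $s$, and identify it with the unit square by dilation. On $Q$ write $\hat\nu_{j+1}-\hat\nu_j=s^{-1}\beta_Q$. Explicitly,
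$$\beta_Q=\frac1{\sigma s\sqrt{nJ\Lambda}}\sum_{u_i\in Q}\xi_i\big(K^2\mathbf 1_{E_i}-1\big),$$
where $E_i$ is the cell of the $K\times K$ grid that contains the rescaled point. Let $\Pi$ average over this grid, and let $\Pi_0$ project onto constants. Given $\mathfrak F_j$, the function $\beta_Q$ is centered with covariance operator
$$\frac{\theta_Q}{J\Lambda}(\Pi-\Pi_0),\qquad\theta_Q=\frac1{\sigma^2ns^2}\sum_{u_i\in Q}\xi_i^2.\tag{7}$$
We have $\mathbb E\theta_Q=1$ and $\operatorname{Var}\theta_Q\le C/(ns^2)\le CK^{2(j-J)}$. Conditional independence also gives $\mathbb E\|\beta_Q\|_2^4\le C_KJ^{-2}$.

**Step 2: one scale.** Let $A$ be an $\mathfrak F_j$-measurable matrix, taking values in a fixed compact set of positive definite matrices. Solve
$$-\operatorname{div}(A\nabla\psi_Q)=\beta_Q$$
on the unit square, with either zero Dirichlet data or zero conormal derivative. Define the energy
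$$\mathcal E_Q=\int\beta_Q\psi_Q=\int\nabla\psi_Q\cdot A\nabla\psi_Q.$$

Let $(\lambda_k,e_k)$ be the eigenpairs of this operator with $\lambda_k>0$. We claim that
$$\sum_k\frac{\|(\Pi-\Pi_0)e_k\|_2^2}{\lambda_k}=\sum_{k\le K^2}\frac1{\lambda_k}+O(1).$$
The upper bound follows from the rank of $\Pi$. The lower bound follows from $\|(I-\Pi)e_k\|_2^2\le C\lambda_k/K^2$ and $\sum_k\|\Pi_0e_k\|_2^2\le1$.

Weyl's law gives $\lambda_k\sim4\pi k\sqrt{\det A}$. This is uniform on compact sets of matrices, by monotonicity of the eigenvalues in $A$. With (7), we obtain
$$\mathbb E[\mathcal E_Q\mid\mathfrak F_j]=\frac{\theta_Q}J\Big(\frac1{\sqrt{\det A}}+o(1)\Big).\tag{8}$$

On each $Q$, let $X_j$ be one of the fields $\nabla\psi_Q$, $A\nabla\psi_Q$ or $0$, carried back to $Q$ without changing its values. The choice is $\mathfrak F_j$-measurable. Let $\Delta_j$ be the average of $X_j$ over squares of generation $j+1$. At almost every location, $X_j$ and $\Delta_j$ are martingale differences. Write $\overline{\mathbb E}$ for expectation combined with integration over the location.

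A linear change of variables turns the operator into the Laplacian on a parallelogram. The $H^2$ estimate on convex domains (Grisvard, 1985, Chapter 3) gives $\|D^2\psi_Q\|_2\le C\|\beta_Q\|_2$ for both boundary conditions. Poincaré's inequality on the grid cells and (7) then give $\overline{\mathbb E}|X_j-\Delta_j|^2\le C/(J\Lambda)$. By martingale orthogonality and the fourth moment bound,
$$\overline{\mathbb E}\Big|\sum_{j<J}(X_j-\Delta_j)\Big|^2\le\frac C\Lambda=o(1),\qquad\overline{\mathbb E}|\Delta_j|^4\le C_KJ^{-2}.\tag{9}$$

**Step 3: summing the scales.** Fix $\delta\in(0,1)$, a starting vector $z_0$ and a radius $a>|z_0|$. Put
$$t_j=1+\delta-j/J,\qquad z_{j+1}=z_j+\Delta_j.$$
Let $\tau$ be the first $j$ with $|z_j|>a$, or $J$ if there is none. Both $z_j$ and the event $\{j<\tau\}$ are $\mathfrak F_j$-measurable and constant on squares of generation $j$.

If $\Psi$ is smooth and Lipschitz on $[\delta,2]\times\mathbb R^2$, Taylor's formula gives
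$$\overline{\mathbb E}\,\Psi(t_\tau,z_\tau)=\Psi(t_0,z_0)+\overline{\mathbb E}\sum_{j<\tau}\Big[-\frac{\partial_t\Psi}J+\frac12\Delta_j\cdot D_z^2\Psi\,\Delta_j\Big]+o(1),\tag{10}$$
with derivatives evaluated at $(t_j,z_j)$. Indeed, the linear terms are centered. Each remainder is $O(J^{-2}+|\Delta_j|/J+|\Delta_j|^3)$, so their total mean is $O_K(J^{-1/2})$.

Since $\sum_j\overline{\mathbb E}|\theta_Q-1|\le C$, equation (8) also yields
$$\overline{\mathbb E}\sum_{j<\tau}\mathcal E_Q=\overline{\mathbb E}\sum_{j<\tau}\frac1{J\sqrt{\det A}}+o(1).\tag{11}$$
In these sums, $Q$ is the square of generation $j$ containing the location.

We apply (10) to $V(t,z)=\sqrt t\,\Gamma(z)$ and to its Legendre transform. By (3), $V$ solves the Bellman equation
$$\partial_tV=\frac1{2\sqrt{\det(-D_z^2V)}}.\tag{12}$$

**Step 4: lower bound.** Take $z_0=q$, and choose $a<1$ so that $\Gamma\le\delta$ for $a\le|z|\le1$. Multiply $\Gamma$ by a cutoff that equals one near $\{|z|\le a\}$ and is supported in the open disc. This extends $V$ smoothly, with $V(t_\tau,z_\tau)\le C\sqrt\delta$ for an absolute constant $C$.

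Before time $\tau$, use the Dirichlet problem with
$$A=-D_z^2V(t_j,z_j),\qquad X_j=\nabla\psi_Q.$$
From time $\tau$ on, use $X_j=0$. Then $X_j=\nabla\varphi_j$, where $\varphi_j\in H_0^1$ equals $s\psi_Q$ on each active square and zero elsewhere. Put $\varphi=\sum_j\varphi_j$. Martingale orthogonality gives
$$\mathbb E\hat\nu_J(\varphi)=\sum_j\mathbb E(\hat\nu_{j+1}-\hat\nu_j)(\varphi_j)=\overline{\mathbb E}\sum_{j<\tau}\mathcal E_Q.$$
By Jensen's inequality, the mean of $\Delta_j\cdot A\Delta_j$ over $Q$ is at most $\mathcal E_Q$. Equations (10)–(12) therefore imply
$$\mathbb E\hat\nu_J(\varphi)\ge V(t_0,q)-\overline{\mathbb E}V(t_\tau,z_\tau)-o(1)\ge\Gamma(q)-C\sqrt\delta-o(1).$$

It remains to enforce the constraint. We have $q+\nabla\varphi=z_J+\sum_j(X_j-\Delta_j)$ and $(|z_J|-1)_+\le\max_j|\Delta_j|$. Thus (9) gives $\overline{\mathbb E}(|q+\nabla\varphi|-1)_+^2=o(1)$. By Lemma 3, the nearest admissible function $\tilde\varphi$ satisfies $\mathbb E\|\nabla(\varphi-\tilde\varphi)\|_2^2=o(1)$.

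Estimate (5) uses only the rank of the projection, which here is $K^{2J}\le n$. It gives $\limsup_n\mathbb E\|\hat\nu_J\|_{H^{-1}}^2\le C$, independently of $K$. Hence $\mathbb E|\hat\nu_J(\varphi-\tilde\varphi)|=o(1)$. Using (6) and letting $\delta\to0$ proves the lower bound.

**Step 5: upper bound.** Define
$$U(t,z)=\max_{|v|\le1}\{v\cdot z+\sqrt t\,\Gamma(v)\}\ \ge\ |z|.$$
By Lemma 1, the maximizer $v$ is interior and $U$ is smooth. At that maximizer, $D_z^2U=(-D^2V(t,v))^{-1}$ and $\partial_tU=\partial_tV(t,v)$, where $V$ is now the function without cutoff. So (12) gives
$$\partial_tU=\frac1{2\sqrt{\det A}}\qquad\text{for }A=(D_z^2U)^{-1}.$$

Take $z_0=-\nabla\Gamma(q)$ and $a$ large. Use the Neumann problem and $X_j=A\nabla\psi_Q$. Before time $\tau$ take $A=(D_z^2U(t_j,z_j))^{-1}$, and from time $\tau$ on take $A=I$. The mean of $\Delta_j\cdot A^{-1}\Delta_j$ over $Q$ is at most $\mathcal E_Q$. Hence (10) and (11) give
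$$\overline{\mathbb E}|z_\tau|\le\overline{\mathbb E}U(t_\tau,z_\tau)\le U(1+\delta,z_0)+o(1).$$
By (8), $\overline{\mathbb E}|z_J-z_\tau|^2\le1+o(1)$. On $\{\tau<J\}$, apply
$$|z+b|\le|z|+\frac{z\cdot b}{|z|}+\frac{|b|^2}{2|z|}$$
with $z=z_\tau$ and $b=z_J-z_\tau$. The linear term is centered. With (9), the field $X=\sum_jX_j$ therefore satisfies
$$\overline{\mathbb E}|z_0+X|\le U(1+\delta,z_0)+\frac1{2a}+o(1),\qquad\overline{\mathbb E}X=0.$$

The Neumann conditions imply
$$(\hat\nu_J-\hat\nu_0)(\varphi)=\int X\cdot\nabla\varphi\quad\text{for every Lipschitz }\varphi.\tag{13}$$
If $\varphi$ is admissible, the right side equals $\int(z_0+X)\cdot\nabla\varphi$, which is at most $\int|z_0+X|-q\cdot\int(z_0+X)$. Take expectations and use (6). After sending $n$ and $K$ to infinity, let $a\to\infty$ and $\delta\to0$. We obtain
$$\limsup_n\mathbb E\sup_\varphi\hat\nu(\varphi)\le U(1,z_0)-q\cdot z_0=\Gamma(q).\qquad∎$$

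## Appendix C. From Cells to the Manifold

**Proposition 2.** *Let $h=h_N\to0$ with $Nh^d\to\infty$, let $\omega=h\,r_{Nh^d}$, and let $g=g_N\in\mathcal F$ be deterministic.*

*(a) There are random $e_N,\zeta_N\ge0$, with $\mathbb Ee_N\to0$ and $\mathbb E\zeta_N^2\le C(\log N)^{1/4}/(Nh^d)$, with the following property. For every $f\in\mathcal F$ there is $f'\in\mathcal F$ such that $\|f-f'\|_\infty\le Ch$ and*
$$Z_N(f-g)\le\omega\big(\mathcal G(f')+e_N\big)+\zeta_N\|f-g\|.$$

*(b) There are random $f_N\in\mathcal F$ with $\|f_N-g\|_\infty\le Ch$ and*
$$\mathbb E\big[\mathcal G(g)-Z_N(f_N-g)/\omega\big]_+\to0.$$

*(c) Suppose $g$ is fixed, $k$ is Lipschitz, and $|\nabla g|=1$ a.e. on $\{k\ne0\}$. Then in (b) one can also require $|\int k(f_N-g)p\,dV|\le Ch^2$.*

*Proof.* **Smoothing.** Choose $\kappa\ge0$ with $\mathrm{Ric}\ge-\kappa$, and let $P_t$ be the heat semigroup. Let $S_s$ fix constants and equal $e^{-\kappa s^2}P_{s^2}$ on functions of zero mean. For $f\in\mathcal F$ and $s\le1$, the Bakry–Émery inequality (Bakry et al., 2014) and the standard Gaussian bounds on the heat kernel and its derivatives give
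$$|\nabla S_sf|\le P_{s^2}|\nabla f|\le1,\qquad\|S_sf-f\|_\infty\le Cs,\qquad\|\nabla^2S_sf\|_\infty\le C/s.\tag{14}$$
Since $G$ is concave and nonincreasing, Jensen's inequality gives $\mathcal G(S_sf)\ge\mathcal G(f)-Cs$.

Put $s_j=2^{-j}h$. Expanding in Laplace eigenfunctions gives
$$\sum_{j\ge0}s_j^{-2}\|f-S_{s_j}f\|_2^2\le C\|\nabla f\|_2^2,\qquad\mathbb E\sup_{\|v\|\le1}Z_N(S_sv)^2\le\frac C{Ns^d}.\tag{15}$$
The first bound uses $\sum_js_j^{-2}\min(1,\lambda s_j^2)^2\le C\lambda$. The second uses $\sum_ke^{-2\lambda_ks^2}\le Cs^{-d}$. Since $g$ is deterministic, we also have
$$\sum_j\mathbb E|Z_N(S_{s_j}g-g)|\le Ch/\sqrt N=o(\omega).\tag{16}$$

**Cells.** Fix a small $\eta>0$. Constants $C$ below do not depend on $\eta$.

Near any point there are coordinates in which $p\,dV$ has constant density and the metric is Euclidean at that point. To obtain them, start with normal coordinates and replace the first coordinate by the normalized integral of the density along it. By Vitali's theorem, finitely many disjoint cubes in such coordinates cover all but $\eta$ of the volume. We may require that on the $i$th cube the metric is Euclidean, and $p$ equals the constant coordinate density $p_i$, up to factors $1\pm\eta$.

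For $s=s_j$ with $j$ fixed, place a grid of cells of side $a=\eta s$ in these cubes. For large $N$, the cells cover all but $2\eta$ of the volume. By (14), on each cell the coordinate gradient of $S_sf$ is within $C\eta$ of some $q$ in a fixed finite subset of the open unit ball.

On functions bounded by $Ch$, passing to a Poisson number of samples changes $Z_N$ uniformly by $O(h/\sqrt N)=o(\omega)$ in mean. We make this replacement when treating the cells. Let $Y(Q,q)$ be the supremum of $Z_N$ over $q$-admissible functions on the cell $Q$. It has the law of $p_i|Q|\,a\,r_nD_n(q)$, where $n=Np_ia^d\to\infty$. Since $ar_n/\omega\to p_i^{-1/d}$, Proposition 1 gives
$$\mathbb E\sum_Q\max_q\Big|\frac{Y(Q,q)}\omega-p_i^{1-1/d}|Q|\,G(|q|)\Big|\to0\tag{17}$$
for any fixed finite set of slopes.

**Proof of (a).** Fix a large integer $I$. By (15), each $f\in\mathcal F$ has a scale $s=s_j$, with $j<I$, at which $f'=S_sf$ and $\varphi=f-f'$ satisfy $\|\varphi\|_2^2\le Cs^2/I$.

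Call a cell good if $|\varphi|\le\eta^2a$ on it. Since $\varphi$ is 2-Lipschitz, a bad cell has $\int_Q\varphi^2\ge c_\eta s^2|Q|$. For $I=I(\eta)$ large, the bad cells have total volume at most $\eta$.

Choose $0\le\chi\le1$ vanishing on all cell boundaries and off the good cells. Take $\chi=1$ on each good cell outside a boundary layer of width $\eta a$, with $|\nabla\chi|\le C/(\eta a)$. Then $|\varphi\nabla\chi|\le C\eta$. The function $(1-\chi)\varphi$ is bounded by $Ch$, has bounded gradient, and vanishes outside a set of volume $C\eta$. Lemma 2 gives
$$|Z_N((1-\chi)\varphi)|\le CT\eta^{1/(2d)}\omega.$$
On a good cell,
$$|q+\nabla(\chi\varphi)|\le|(1-\chi)\nabla f'+\chi\nabla f|+C\eta\le1+C_1\eta.$$
So $\chi\varphi/(1+C_1\eta)$ is admissible for the slope $q/(1+C_1\eta)$. By (17) and uniform continuity of $G$,
$$Z_N(f-f')\le\omega\big(\mathcal G(f')+e_{N,\eta}\big),$$
where $e_{N,\eta}\ge0$ does not depend on $f$ and $\lim_{\eta\to0}\limsup_N\mathbb Ee_{N,\eta}=0$.

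Now write $f-g=(f-f')+S_s(f-g)+(S_sg-g)$ and use (15) and (16). Letting $\eta=\eta_N\to0$ sufficiently slowly, and in particular so that $2^{dI(\eta_N)}\le(\log N)^{1/4}$ for large $N$, proves (a).

**Proof of (b).** Take $s=h$. On each cell whose slope for $S_hg$ satisfies $|q|\le1-\sqrt\eta$, let $\varphi_Q$ attain $Y(Q,q)$. Set
$$f=S_hg+(1-C_2\sqrt\eta)\sum_Q\varphi_Q.$$
On these cells, convexity gives $|q+(1-C_2\sqrt\eta)\nabla\varphi_Q|\le1-C_2\eta$. For $C_2$ large this absorbs the errors in the slope and the metric, so $f\in\mathcal F$. Also $\|f-g\|_\infty\le Ch$.

On the omitted cells, $G(|q|)\le G(1-\sqrt\eta)$. Thus (16), (17) and $\mathcal G(S_hg)\ge\mathcal G(g)-Ch$ give the bound in (b), up to an error that vanishes with $\eta$. Let $f_N$ maximize $Z_N$ over $\{f\in\mathcal F:\|f-g\|_\infty\le Ch\}$. This set does not depend on $\eta$, so (b) follows.

**Proof of (c).** Also omit the cells on which $k$ has no zero. The additional loss vanishes as $N\to\infty$ and $\eta\to0$, because $S_hg\to g$ in $H^1$ and $G(|\nabla g|)=0$ a.e. on $\{k\ne0\}$. On the remaining cells, $|k\varphi_Q|\le Ch^2$. The eigenfunction expansion gives
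$$\Big|\int kp\,(S_hg-g)\,dV\Big|\le Ch^2\|\nabla(kp)\|_2\|\nabla g\|_2.$$
Conclude as in (b), with this extra constraint imposed in the maximization. ∎

## Appendix D. Proof of Theorem 1 and Corollary 1

Take $h=(\log N)^{-1/(2d)}$. Then $\omega\sim r_N$ and $\mathbb E\zeta_N=o(r_N)$. For any fixed function $g$, $\mathbb E|Z_N(g)|=O(N^{-1/2})=o(r_N)$.

Proposition 2(a) bounds $\sup_{\mathcal B}Z_N/r_N$, up to $o(1)$ in $L^1$, by the maximum of $\mathcal G$ on the ball of radius $t+Ch$. By compactness and upper semicontinuity, this maximum tends to $\max_{\mathcal B}\mathcal G$.

Conversely, let $f$ maximize $\mathcal G$ on $\mathcal B$, and apply Proposition 2(b) at $(1-\delta)f+\delta g$. The resulting functions lie in $\mathcal B$ for large $N$. Concavity gives the lower bound $(1-\delta)\mathcal G(f)$. Letting $\delta\to0$ proves Theorem 1.

For the corollary, take $g=0$ and $t=\operatorname{diam}\mathcal M$. The maximum is then $\mathcal G(0)$. With $\xi\equiv1$, Kantorovich duality gives the first formula.

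For the second, use $2N$ points with independent random signs. The signs can be balanced, independently of the points, by changing $O(\sqrt N)$ of them in mean. This changes $2N\sup Z_{2N}$ by $O(\sqrt N)$ in mean. With balanced signs, that quantity is the optimal matching length.

On the unit square, $D_n(0)$ gives the lower bound. Step 5 with $q=z_0=0$ gives the upper bound, because (13) requires no boundary condition on $\varphi$. Passing from a Poisson to a fixed number of points changes the unnormalized supremum by $O(\sqrt N)$ in mean. ∎

## Appendix E. Proof of Theorem 2

In this appendix and the next, take $h=N^{-1/(d+2)}$ and write $\gamma=\gamma_N$. Then
$$\omega=\gamma\asymp r_N,\qquad h^2=o(\gamma),\qquad\mathbb E\zeta_N^2=o(\gamma),\qquad N^{-1/2}=o(\gamma).$$

**The statistical solution.** Put $g=f^*/L^*$ and $k=f_0-f^*$. The function $f^*$ is the projection of $f_0$ onto $L^*\mathcal F$. Hence $\int kp\,dV=0$ and $g$ attains $W$. Since $k\ne0$, we have $0<W<\infty$. Expanding the square shows that
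$$R(f)\ge\epsilon+2W(L^*-L)+\|f-f^*\|^2\quad\text{whenever }\operatorname{Lip}f\le L.\tag{18}$$

The function $g$ is a Kantorovich potential between the mutually singular measures $k_+p\,dV$ and $k_-p\,dV$. So almost every point of $\{k\ne0\}$ is an endpoint of a nontrivial geodesic along which $g$ has slope one. Therefore $|\nabla g|=1$ a.e. on that set.

**Expansion of the loss.** Suppose that, in probability, $f_N\to f^*$ uniformly and $\operatorname{Lip}f_N\le L^*+o(1)$. Weak convergence and $|\nabla f^*|=L^*$ imply that $\nabla f_N\to\nabla f^*$ in $L^2(\{k\ne0\})$. The function $\varphi_N=(f_N-f_0)^2-k^2$ has gradient
$$2(f_N-f^*)\nabla(f_N-f_0)-2k\nabla(f_N-f^*).$$
It therefore tends to zero in $W^{1,2d}$. Apply Lemma 2 to $\varphi_N$, with marks equal to one and length parameter one. The other terms in the expansion of $R_N-R$ involve fixed functions and fluctuate by $O_P(N^{-1/2})$. We obtain
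$$R_N(f_N)=R(f_N)-2Z_N(f_N)+o_P(\gamma).\tag{19}$$

**Upper bound on $\hat L$.** Fix $c<B/W$. Let $v_N$ be given by Proposition 2(b)–(c), and set $f_N=(L^*-c\gamma)v_N$. Expanding the square gives
$$R(f_N)=\epsilon+2Wc\gamma+O(h^2+\gamma^2).$$
Also $Z_N(f_N)\ge B\gamma-o_P(\gamma)$. By (19), $f_N$ is empirically feasible with probability tending to one. Thus $\Delta=L^*-\hat L$ satisfies
$$\Delta\ge(B/W)\gamma-o_P(\gamma).\tag{20}$$

**Lower bound on $\hat L$.** By (20) and $R_N(\hat f)\le\epsilon$, the function $\hat f$ lies in a fixed compact subset of $C(\mathcal M)$ with probability tending to one. The uniform law of large numbers and uniqueness of $f^*$ give $\hat f\to f^*$ uniformly and $\hat L\to L^*$, in probability.

Apply Proposition 2(a) to $\hat f/\hat L$. Upper semicontinuity of $\mathcal G$ and (19) give
$$R(\hat f)-\epsilon\le2Z_N(\hat f)+o_P(\gamma)\le2B\gamma+C\zeta_N\big(\|\hat f-f^*\|+|\Delta|\big)+o_P(\gamma).\tag{21}$$
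Combining this with (18) and Young's inequality,
$$2W\Delta+\tfrac12\|\hat f-f^*\|^2\le2B\gamma+o_P(1)|\Delta|+o_P(\gamma).$$
With (20), this proves $\Delta/\gamma\to B/W$ and $\|\hat f-f^*\|^2=o_P(\gamma)$. Inequalities (18) and (21) then give $(R(\hat f)-\epsilon)/\gamma\to2B$. ∎

## Appendix F. Proof of Theorem 3

To obtain uniformity, let $f_0\in\mathcal F$ depend arbitrarily on $N$. Write $\|\cdot\|_N$ for the empirical $L^2$ norm. The functions $f^{\rm reg}=f_N^{\rm reg}$ and $\hat f=\hat f_N$ minimize over $\mathcal F$, respectively,
$$F(f)=\|f-f_0\|^2-2\gamma\mathcal G(f),\qquad F_N(f)=\|f-f_0\|_N^2-2Z_N(f-f_0).$$
Concavity of $\mathcal G$ gives
$$F(f)\ge F(f^{\rm reg})+\|f-f^{\rm reg}\|^2.\tag{22}$$
Since $F(f_0)\le0$, we also have $\|f^{\rm reg}-f_0\|^2\le2\gamma\mathcal G(0)$. This is the stated upper bound.

**Comparison of the minimizers.** Partition $\mathcal M$ into sets of diameter $O(h)$ and volume $\asymp h^d$. By Chernoff's bound, with probability tending to one, all their empirical masses are within a factor $1+o(1)$ of their probabilities. On this event,
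$$\|v\|_N=(1+o(1))\|v\|+O(h)$$
uniformly over 2-Lipschitz functions $v$.

Apply Proposition 2(a) with $g=f_0$ and $f=\hat f$. Since $F_N(\hat f)\le0$, it first gives $\|\hat f-f_0\|^2=O_P(\gamma)$. It then gives
$$F_N(\hat f)\ge F(f')-o_P(\gamma),\qquad\|f'-\hat f\|_\infty\le Ch.$$
Proposition 2(b) with $g=f^{\rm reg}$, together with $Z_N(f^{\rm reg}-f_0)=O_P(N^{-1/2})$, gives
$$F_N(\hat f)\le F(f^{\rm reg})+o_P(\gamma).$$
By (22), $\|f'-f^{\rm reg}\|^2=o_P(\gamma)$. Since $h^2=o(\gamma)$, the same holds for $\hat f$.

**A function with large bias.** Fix $x_0\in\mathcal M$, let $b(x)=d_{\mathcal M}(x,x_0)$, and set
$$a^2=\gamma\mathcal G(0),\qquad f_0=a\,H(b/a),\qquad H(t)=\operatorname{dist}(t,2\mathbb Z).$$
Then $f_0\in\mathcal F$ and $F(f^{\rm reg})\le F(0)\le-\gamma\mathcal G(0)$. Hence $\mathcal G(f^{\rm reg})\ge\mathcal G(0)/2$. The bound $G(t)\le C(1-t)^{1/(2d)}$ and Hölder's inequality imply
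$$\int(1-|\nabla f^{\rm reg}|)\,dV\ge c_0>0.\tag{23}$$

Fix $\eta>0$. Choose a smooth $0\le\chi\le1$, supported away from $x_0$ and its cut locus, with $\int(1-\chi)\,dV\le\eta$. Choose a smooth 2-periodic $\psi$ with $|\psi|\le1$, such that $\psi H'$ has mean at least $1-\eta$. The field $X=\chi\,\psi(b/a)\nabla b$ satisfies $|X|\le1$ and $|\operatorname{div}X|\le C_\eta/a$.

Integration in polar coordinates gives $\int\nabla f_0\cdot X\,dV\ge\operatorname{vol}(\mathcal M)-C\eta-o(1)$ as $a\to0$. Integrating $\nabla(f^{\rm reg}-f_0)\cdot X$ by parts, we obtain
$$\int(1-|\nabla f^{\rm reg}|)\,dV\le C\eta+\frac{C_\eta}a\|f^{\rm reg}-f_0\|+o(1).$$
For $\eta$ small, (23) forces $\|f^{\rm reg}-f_0\|\ge ca$. Since $a^2=\gamma\mathcal G(0)$, the lower bound follows. ∎
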